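\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\rob}{\mathrm{rob}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Reinforcement Learning in Feature Space without Realizability:\\ Moment Identities, Determinants, and Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

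\begin{document}
\maketitle

\begin{abstract}
Regret bounds for reinforcement learning (RL) with features usually assume that the features describe the transitions or the optimal values of a Markov environment. We ask what can be achieved with no such assumption. Take any $D$ features of a transition and any environment, possibly non-Markov or adversarial. Some linear combinations of the features may have conditional mean zero at every step. These unknown \emph{identities} guarantee a return, which we call the certified value. When identities of any size may be used, it is exactly the return that could be secured by an agent who was told all of them.
We give an algorithm, MomentRL, whose regret against the value certified by identities of size at most $L$ is $O(LD\sqrt T\log T)$, for any planning horizon $H\le\sqrt T$. A lower bound shows that this is optimal up to the logarithm. The algorithm fits no model. It rescales a matrix by rank-one factors, and the determinant of this matrix accounts for the regret. When the whole next-state feature vector has a linear conditional mean, we show that $L$ enters only additively. The algorithm extends to kernels, with $D$ replaced by an effective dimension.
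\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent observes a state $s\in\cS$, plays an action $a\in\cA$, and moves to a random state $s'$ whose law it does not know. Its regret is the amount by which its reward over $T$ steps falls short of a benchmark. Without structure, the regret against the best policy grows polynomially with $|\cS|$, which is too large in most applications.

Features are the standard remedy. \citet{yang2019} considered a Markov decision process (MDP) with $P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s')$, where $\phi\in\RR^d$ and $\psi\in\RR^{d'}$ are given and the core matrix $M^*$ is unknown. Under regularity conditions, their algorithm MatrixRL has regret $\wt O(H^2d\sqrt T)$ in episodes of length $H$.\footnote{$\wt O(\cdot)$ omits logarithmic factors.} They asked whether the conditions can be relaxed and whether confidence sets can be built in a better way.

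The strongest condition in this theory is the model itself. The features must account for the whole law of the next state. Real features are more likely to capture a few regularities. Some coordinates of a state may be predictable on average, while others are driven by weather, by hidden variables, or by other agents. The learner typically does not know which are which. This leads to the question that we study:
\[
\text{\it Can an agent exploit whatever its features get right, with no assumption on the rest?}
\]
We show that it can, at the optimal rate.

\subsection{Our Approach and Main Results}

Let $\xi(s,a,s')\in\RR^D$ be arbitrary features of a transition, for example $\xi=(\phi(s,a),\psi(s'))$. A vector $z$ is an \emph{identity} if, at every step,
\[
\EE\big[z^\top\xi(s,a,s')\mid \text{history},s,a\big]=0 .
\]
In any environment the identities form a subspace, which may be trivial. An agent who knew this subspace could plan against the worst transition laws consistent with it. In the dual form of that plan, each state-action pair has its own identity, which acts as a Lagrange multiplier. Our benchmark $V^L$ is the value obtained from multipliers of sup-norm at most $L$. It equals the value of the worst-case plan once $L$ is large enough. We prove the following.

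\begin{enumerate}
\item For all features and all environments, MomentRL has regret
\[
O\big(LD\sqrt T\log T\big)
\]
against $V^L$ whenever $H\le\sqrt T$ (Theorem~\ref{thm:main}). If it is not told $L$, the factor $L$ becomes $1+L^2$. The guarantee extends to approximate identities.
\item Every algorithm has regret $\Omega(LD\sqrt T)$, for $T$ ranging from $L^2D^2$ to exponential in $D$ (Theorem~\ref{thm:lower}).
\item Suppose that $\EE[\psi(s')\mid\text{history},s,a]$ is linear in $\phi(s,a)$. This is the equation on which the regression of MatrixRL rests. Then the regret can be made $\wt O(dd'H\sqrt T)$ plus a term that is linear in $L$ and polylogarithmic in $T$ (Theorem~\ref{thm:additive}). A term linear in $L$ is necessary.
\item In a kernel space of effective dimension $\wt d$, the regret is $O(L\wt d\sqrt{T\log T})$ (Theorem~\ref{thm:kernel}).
\end{enumerate}
Section~\ref{sec:examples} applies the first result to the bilinear model, to MDPs hidden among adversarial distractors, to factored systems with unknown structure and arbitrary correlations, and to learning without resets.

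The main obstacle is that there is no regression problem to solve. We do not know which quantities are predictable. The conditional mean of $\xi$ is unobserved and may change at every step, so it cannot be estimated by repeating a policy. Instead, we play a candidate identity $z_t$ together with each action and update a matrix by
\[
R_{t+1}=R_t\,(I+\eta\, z_t\xi_t^\top).
\]
For every true identity $z$, the vector $R_tz$ is a martingale, so it stays small. At the same time, $\det R_t$ is multiplied by $1+\eta z_t^\top\xi_t$, and $z_t^\top\xi_t$ is the amount that the plan overcounts at step $t$. The log-determinant can only reach order $D\log T$, which limits the total error.

\subsection{Related Literature}

The model of \citet{yang2019} is a special case of both linear MDPs \citep{jin2020} and linear mixture MDPs \citep{ayoub2020}. Nearly minimax bounds are known for both \citep{zhou2021,he2023} and for Sobolev kernels \citep{hu2026}. These results need a model of the entire transition law. Low Bellman rank and bilinear classes \citep{jiang2017,du2021} need less, but they assume a fixed environment whose optimal value function is realizable. A linear optimal action-value function alone is not enough \citep{weisz2021}.

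Linear models of the expected next feature vector go back at least to \citet{parr2008} and \citet{sutton2008}. The regret bounds that we know for them add a condition under which this expectation determines the relevant values. Examples are Gaussian noise \citep{kakade2020} and membership of all optimistic value functions in the feature space \citep{chowdhury2023}.

The closest work is on imprecise bandits \citep{kosoy2024} and robust online decision making \citep{appel2025}. There a hypothesis specifies a convex set of outcome laws, nature chooses from the set adversarially, and regret is measured against the worst-case value. Our notion of regret follows theirs and that of \citet{tian2021} for tabular games. Those papers give explicit bounds for bandits with linear constraints and for tabular RL, and \citet{appel2025} also give a general complexity measure. To our knowledge, ours is the first $\sqrt T$ bound of this kind for multi-step RL with arbitrary features that does not depend on the number of states.

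We borrow several other ideas. Worst-case planning is robust dynamic programming \citep{iyengar2005,nilim2005}, and its dual resembles model-independent hedging \citep{beiglbock2013}. Testing moment equations against instruments is the method of \citet{hansen1982}. Rank-one rescaling is a classical tool in optimization \citep{shor1970,dunagan2008}. Optimism through a penalty, in place of a confidence set, appears for example in \citet{liu2023}.

\section{Problem Formulation}

The sets $\cS$ and $\cA$ are finite but arbitrarily large. There are $N$ episodes of $H$ steps, with $T=NH\ge2$. We identify a time $t$ with its episode and stage $(n,h)$. At time $t$ the agent plays $a_t$ in state $s_t$, observes $\wt s_t\sim P_t(\cdot\mid s_t,a_t)$, and receives $r_t=r(s_t,a_t,\wt s_t)\in[0,1]$. Within an episode, $s_{t+1}=\wt s_t$. The function $r$ is known. This covers unknown random rewards, since the reward can be made a coordinate of the next state.

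An \emph{environment} is any rule that chooses the kernel $P_t$, and the first state of each episode, as a function of the history. We write $\EE_t$ for expectation given the history up to and including $a_t$. Optional prior knowledge is expressed by known polytopes $\cP(s,a)$ of distributions that contain $P_t(\cdot\mid s,a)$. By default $\cP(s,a)$ is the whole simplex, and nothing is assumed. When $(s,a)$ is fixed, $\EE_p$ denotes expectation over $s'\sim p$.

The agent is given features $\xi:\cS\times\cA\times\cS\to\RR^D$. Put
\[
f_z=z^\top\xi,\qquad \|z\|=\max_{s,a,s'}|f_z(s,a,s')|,\qquad \xi_t=\xi(s_t,a_t,\wt s_t).
\]
The Euclidean norm is $\|\cdot\|_2$, and $\|u\|_A^2=u^\top Au$. Only the span of the features matters, so we take them to be linearly independent and choose a convenient basis. There are $D$ transitions such that every feature vector is a combination of theirs with coefficients in $[-2,2]$. This is a $2$-approximate barycentric spanner \citep{awerbuch2008}. Use these coefficients as the features. Each coordinate of $z$ is then a value of $f_z$, so without loss of generality
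\begin{equation}\label{eq:basis}
\|\xi\|_2^2\le 4D\qquad\text{and}\qquad \|z\|_2^2\le D\|z\|^2 .
\end{equation}

\begin{definition}[Identities]
A subspace $Z\subseteq\RR^D$ is \emph{$\zeta$-valid} if $|\EE_{P_t(\cdot\mid s,a)}f_z|\le\zeta\|z\|$ for all $z\in Z$, all histories and all $(s,a)$. The largest $0$-valid subspace is denoted by $Z^*$. Its elements are the \emph{identities} of the environment.
\end{definition}

Adding an identity to the reward does not change its expectation, but it can raise its worst case. The benchmark takes full advantage of this.

\begin{definition}[Certified Value and Regret]
For a subspace $Z$ and $L\ge0$, let
\[
(\cT^{Z,L}W)(s)=\max_{a}\ \max_{z\in Z,\ \|z\|\le L}\ \min_{p\in\cP(s,a)}\EE_p\big[r(s,a,s')+f_z(s,a,s')+W(s')\big].
\]
The \emph{certified value} is given by $V^{Z,L}_{H+1}=0$ and $V_h^{Z,L}=\cT^{Z,L}V^{Z,L}_{h+1}$. The regret is
\[
\reg_{Z,L}(T)=\EE\Big[\sum_{n=1}^N V_1^{Z,L}(s_{n,1})-\sum_{t=1}^T r_t\Big].
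\]
We omit $Z$ from the notation when $Z=Z^*$.
\end{definition}

The maximizing $z$ varies with the state, action and stage, so $V^L$ need not be linear in the features. To interpret it, let $\cP^*(s,a)$ be the set of $p\in\cP(s,a)$ with $\EE_pf_z=0$ for all $z\in Z^*$. It contains $P_t(\cdot\mid s,a)$. Define
\[
V^{\rob}_{H+1}=0,\qquad V_h^{\rob}(s)=\max_a\min_{p\in\cP^*(s,a)}\EE_p\big[r+V_{h+1}^{\rob}\big].
\]

\begin{proposition}\label{prop:dual}
We have $0\le V^L\le V^{\rob}\le H$, and $V^L=V^{\rob}$ for all $L$ above a finite threshold $L^*$. There is an environment that satisfies every identity in $Z^*$ and in which no agent earns more than $V_1^{\rob}(s)$ in expectation in an episode started at $s$.
\end{proposition}

Thus $V^{\rob}$ is exactly what complete knowledge of the identities can guarantee. The threshold $L^*$ is a condition number, and it is $O(H)$ in several of our examples.

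\section{RL Exploration with Arbitrary Features}

\subsection{The MomentRL Algorithm}

\paragraph{Testing all identities at once.}
Suppose that a vector $u_t$, called an instrument, is chosen before $\xi_t$ is observed. Consider
\[
R=I+\sum_t u_t\xi_t^\top,\qquad \Lambda=I+\sum_tu_tu_t^\top,\qquad \Gamma=\sum_t\|u_t\|^2_{\Lambda_t^{-1}},
\]
where a subscript $t$ on $R$ or $\Lambda$ means its value just before step $t$. For an identity $z$, the vector $Rz$ is a martingale, and $\|Rz\|_{\Lambda^{-1}}$ is small unless $\Gamma$ is large. A large value is therefore evidence against $z$. This is true for any instruments. The choice that makes the test effective is
\[
u_t=\eta R_tz_t,
\]
where $z_t$ is the candidate on which the agent relies at time $t$, and $\eta>0$ is a step size.

\paragraph{Optimistic planning.}
Let $R_n$ and $\Lambda_n$ be the matrices at the start of episode $n$. The planner may use any candidate $z$, true or false, at the price
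\begin{equation}\label{eq:price}
\rho_n(z)=\eta\|z\|^2+4\eta\|R_nz\|^2_{\Lambda_n^{-1}}.
\end{equation}
It sets $V_{n,H+1}=0$ and
\begin{equation}\label{eq:plan}
V_{n,h}(s)=\max_a\ \max_{\|z\|\le 1/(2\eta H)}\Big\{\min_{p\in\cP(s,a)}\EE_p\big[r+f_z+V_{n,h+1}\big]-\rho_n(z)\Big\}.
\end{equation}
The plan is optimistic about which identities hold and pessimistic about everything that they leave open. The statistics are reset when $\Gamma$ reaches
\[
\ell=D\log(1+4T).
\]
Algorithm~\ref{alg:main} gives the complete procedure.

\begin{algorithm}[htb]
\caption{MomentRL}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} features $\xi$, sets $\cP(s,a)$, step size $\eta$, threshold $\ell$
\State \textbf{Initialize:} $R\gets I$, $\Lambda\gets I$, $\Gamma\gets0$
\For{episode $n=1,\dots,N$}
\State If $\Gamma\ge\ell$, reset $R,\Lambda,\Gamma$ to their initial values
\State Set $(R_n,\Lambda_n)\gets(R,\Lambda)$ and compute $\{V_{n,h}\}$ from \eqref{eq:price} and \eqref{eq:plan}
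\For{stage $h=1,\dots,H$, with $t=(n,h)$}
\State Let $(a_t,z_t)$ attain the maximum in \eqref{eq:plan} at $s_t$, and set $u_t\gets\eta Rz_t$
\State Play $a_t$ and observe $\xi_t$
\State $\Gamma\gets\Gamma+\|u_t\|^2_{\Lambda^{-1}}$;\quad $R\gets R+u_t\xi_t^\top$;\quad $\Lambda\gets\Lambda+u_tu_t^\top$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds for MomentRL}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with any features and any $\eta>0$ in any environment. For every $\zeta\ge0$, every $\zeta$-valid subspace $Z$ and every $L\le1/(2\eta H)$,
\[
\reg_{Z,L}(T)\le\frac{\ell}{2\eta}+350\,\eta L^2T\,(\ell+\zeta^2T)+L+1 .
\]
In particular, if $H\le\sqrt T$, $L\ge1$ and $\eta=1/(2L\sqrt T)$, then
\[
\reg_L(T)=O\big(LD\sqrt T\log T\big).
\]
\end{theorem}

The algorithm is never told $Z$ or its dimension, and it need not be told $L$. With $\eta=1/\sqrt T$, the regret is $O((1+L^2)D\sqrt T\log T)$ for all $L\le\sqrt T/(2H)$ at once. By Proposition~\ref{prop:dual}, it is then $O((1+L^{*2})D\sqrt T\log T)$ against $V^{\rob}$ as soon as $T\ge(2HL^*)^2$.

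For approximate identities, the choice $1/\eta=2L\sqrt{T(1+\zeta^2T/\ell)}$ adds $O(L\zeta T\sqrt{D\log T})$ to the regret. Such a factor $\sqrt D$ already appears for misspecified linear bandits \citep{du2020,lattimore2020}.

The dependence on $L$ improves if the agent knows which features are predictable.

\begin{assumption}[Linear Expectation Model]\label{as:mean}
The features are $\xi=(\phi(s,a),\psi(s'))\in\RR^{d+d'}$, and each $\cP(s,a)$ is the simplex. There is an unknown $M^*\in\RR^{d\times d'}$ with $\EE_{P_t(\cdot\mid s,a)}\psi=M^{*\top}\phi(s,a)$ for all histories and all $(s,a)$.
\end{assumption}

Only the mean of $\psi$ is restricted, and no norm condition is placed on $\phi$, $\psi$ or $M^*$.

\begin{theorem}\label{thm:additive}
Suppose that Assumption~\ref{as:mean} holds, and let $L\ge H$. The variant of MomentRL in Appendix~\ref{app:additive} satisfies
\[
\reg_L(T)=\wt O\Big(dd'H\sqrt T+L\,dd'(dd'+H)\Big),
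\]
where the omitted factors are powers of $\log(dd'T)$.
\end{theorem}

The way in which $L$ enters each theorem is necessary.

\begin{theorem}\label{thm:lower}
Let each $\cP(s,a)$ be the simplex, and let $H$ be arbitrary.
\begin{enumerate}
\item[(a)] If $L\ge1$ and $L^2D^2\le T\le e^{(D-2)/16}$, there are $D$ features for which every algorithm has $\reg_L(T)\ge LD\sqrt T/1000$ in some MDP with four states.
\item[(b)] If $16\le L\le T$, there are features with $d=O(\log L)$ and $d'=1$ for which every algorithm has $\reg_L(T)\ge L/64$ in some MDP with three states that satisfies Assumption~\ref{as:mean}.
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch.}
The plan counts $z_t^\top\xi_t-\rho_n(z_t)$ as reward, although the agent does not receive it. Between resets,
\[
\prod_t(1+\eta z_t^\top\xi_t)=\det R\le\sqrt{\det\Lambda\cdot\det\Big(I+\sum\nolimits_t\xi_t\xi_t^\top\Big)}\le e^{(\Gamma+\ell)/2}.
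\]
After the prices are subtracted, the overcounted reward is at most $(\ell-\Gamma)/(2\eta)$. Hence a stretch that ends in a reset costs nothing, and the total is at most $\ell/(2\eta)$ on every sample path. Probability enters only to show that true identities remain cheap, which makes the plan nearly optimistic. All proofs are in the appendix.

\textbf{Implementation.}
The data are summarized by two $D\times D$ matrices and one number. For each $(s,a,h)$, the maximization over $z$ in \eqref{eq:plan} is a convex program. With the default $\cP$ it is a convex quadratic program, so planning takes time polynomial in $|\cS|$, $|\cA|$, $H$ and $D$. As in MatrixRL, exact planning sweeps the state space, although the regret does not depend on its size. We make no computational claim for the variant in Theorem~\ref{thm:additive}.

\subsection{What the Features Certify}\label{sec:examples}

The operator $\cT^L$ is monotone and commutes with adding constants. So if $W_{H+1}=0$ and $W_h\le\cT^LW_{h+1}+\varepsilon$ for all $h$, then $V_1^L\ge W_1-H\varepsilon$. We apply this below with $H\le\sqrt T$. In the first two examples, the environment is an MDP with rewards $r(s,a)$ and optimal values $V^*$, and $\xi=(\phi,\psi)$.

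\paragraph{The bilinear model.}
Let $P=\phi^\top M^*\psi$, and let $\Psi$ have rows $\psi(s')^\top$. Take $\cP(s,a)$ to be the distributions in the column space of $\Psi$. Let $g$ be the orthogonal projection of $V^*_{h+1}$ onto that space. Then $f=Pg(s,a)-g(s')$ is an identity, and $\EE_p[f+V^*_{h+1}]=PV^*_{h+1}(s,a)$ for every $p\in\cP(s,a)$. Assumption~$2'$ of \citet{yang2019} includes the bounds $\|\Psi^\top V\|_2\le C_\psi\|V\|_\infty$ and $\|(\Psi^\top\Psi)^{-1}\psi(s')\|_2\le C_\psi'$. They give $|f|\le2C_\psi C_\psi'H$. The regret against $V^*$ is therefore $O(C_\psi C_\psi'H(d+d')\sqrt T\log T)$. This saves a factor $H$ over MatrixRL and pays for $d'$. Algorithms designed for the exact model can do better.

\paragraph{Predictable approximations of the value.}
Suppose that each $V_{h+1}^*$ is uniformly within $\varepsilon\le1$ of some $g\in\operatorname{span}\psi$ with $Pg\in\operatorname{span}\phi$. The identity $f=Pg(s,a)-g(s')$ satisfies $f+V^*_{h+1}(s')\ge PV_{h+1}^*(s,a)-2\varepsilon$ for all $s'$. With the default $\cP$, the regret against $V^*$ is
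\[
O\big(H(d+d')\sqrt T\log T\big)+2\varepsilon T .
\]
The error $\varepsilon$ need not be known, and it is not multiplied by a dimension factor. The case $\varepsilon=0$ is a form of the linear $Q^*/V^*$ model of \citet{du2021}.

\paragraph{An MDP among adversarial distractors.}
Suppose that an unknown map $\sigma$ sends states to latent states, and that the indicators of its level sets lie in $\operatorname{span}\psi$. Given the history, let the law of $\sigma(s')$ and the mean reward be fixed functions of $(\sigma(s),a)$. Everything else about $s'$ may be chosen adversarially. Take $\xi=(\psi(s)\otimes e_a,\psi(s'),r)$, and let $Q^*,V^*$ be the optimal values of the latent MDP. Then $Q_h^*(\sigma(s),a)-r-V_{h+1}^*(\sigma(s'))$ is an identity bounded by $H$. The regret against the latent optimum is thus $O(Hd'|\cA|\sqrt T\log T)$. In the exogenous-noise model of \citet{efroni2022}, by contrast, the distractors follow a Markov chain that ignores the agent.

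\paragraph{Partly factored systems.}
Let $\cS=X^k$. Suppose that each coordinate $i$ in an unknown nonempty set $J$ has a marginal law $P_i$ determined by the action and by $m$ unknown coordinates of $s$. The correlations and the other coordinates are arbitrary, whereas factored MDPs require conditional independence \citep{osband2014}. Let $W$ be the value of the game in which nature must respect only these marginals. As features, take the indicators of the values of each next-state coordinate, and the indicators of each action together with the values of any $m$ current coordinates. Then $D\le k|X|+|\cA|(k|X|)^m$.

Fix $(s,a,h)$. Linear programming duality gives functions $g_i$ with $\sum_{i\in J}g_i(s'_i)\le r+W_{h+1}(s')$ such that $\sum_{i\in J}P_ig_i(s,a)$ is the value of the worst coupling. Raise each $g_i$ in turn as far as the constraint allows. Its oscillation is then at most $H$. So $\sum_{i\in J}(P_ig_i-g_i)$ is an identity bounded by $kH$, and it certifies this value. The regret against $W$ is $O(kHD\sqrt T\log T)$. This is polynomial in $k$ for fixed $m$, even though $W$ need not have a compact description.

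\paragraph{Learning without resets.}
Suppose that $\mu+b\le\cT^Lb$ for a number $\mu$, a function $b:\cS\to[0,B]$ and some $L\ge1$. Then $V^L_1\ge H\mu-B$. Initial states are arbitrary, so a single trajectory can be cut into $\sqrt T$ episodes of length $\sqrt T$ (take $T$ to be a square). Its expected reward is at least $\mu T-B\sqrt T-O(LD\sqrt T\log T)$. No mixing condition is needed.

\section{RL Exploration with Arbitrary Kernels}

\subsection{Kernelization of MomentRL}

Let $k$ be a positive semidefinite kernel on transitions $x=(s,a,s')$, with $k(x,x)\le1$ and reproducing kernel Hilbert space $\cH$. One example is the average of a kernel on $(s,a)$ and a kernel on $s'$. Take $\xi(x)=k(x,\cdot)$. In all definitions, let $\|z\|$ now be the norm of $\cH$. It still bounds $|f_z|$, and we make no change of basis. Define the effective dimension
\[
\wt d=\min\big\{\lambda\ge1:\ \log\det(I+\mathbf K/\lambda)\le\lambda\ \text{ for the Gram matrix $\mathbf K$ of any list of $T$ transitions}\big\}.
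\]
It is at most $\max\{1,\sup_{\mathbf K}\log\det(I+\mathbf K)\}$. The benefit of a large regularizer was observed for bandits by \citet{whitehouse2023}.

Kernelized MomentRL is Algorithm~\ref{alg:main} with three changes: $\ell=\wt d$, the initial value of $R$ is $\sqrt\ell\,I$, and $\Lambda$ is held at $I$. Every vector is a combination of the functions $k(x,\cdot)$, and $R$ is a multiple of $I$ plus at most $T$ rank-one terms. The algorithm therefore needs only kernel evaluations.

\subsection{Regret Bound for Kernelized MomentRL}

\begin{theorem}\label{thm:kernel}
In every environment and for every $L\le1/(2\eta H)$, Kernelized MomentRL satisfies
\[
\reg_L(T)\le\frac{\wt d}{2\eta}+O\big(\eta L^2\wt d\,T\log T\big)+L+1.
\]
If $H\le\sqrt T$, $L\ge1$ and $1/\eta=2L\sqrt{T\log(2T)}$, this is $O(L\wt d\sqrt{T\log T})$.
\end{theorem}

\textbf{Remark.}
Suppose that in some orthonormal basis the $j$th coordinate of $\xi$ is uniformly $O(j^{-\beta/2})$, with $\beta>1$. Hadamard's inequality gives $\log\det(I+\mathbf K/\lambda)=O((T/\lambda)^{1/\beta})$. Hence $\wt d=O(T^{1/(1+\beta)})$, and the regret is sublinear for every such $\beta$.

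\section{Summary}

Features can support efficient exploration without describing the environment completely. MomentRL earns the value guaranteed by whichever linear moment identities happen to hold. Its regret $O(LD\sqrt T\log T)$ is optimal up to the logarithm. Under a linear expectation model, the condition number leaves the leading term. The benchmark reaches the optimal value of an MDP only when the features certify that value, which is unavoidable for arbitrary features. Two questions remain open: the best dependence on $d$ and $d'$ in Theorem~\ref{thm:additive}, and whether that theorem can be attained with convex planning.

\appendix

\section{Analysis and Proofs}

We first bound the regret of Algorithm~\ref{alg:main} when the identities remain cheap, and then show that they do. The other results follow. Throughout, $f_t=z_t^\top\xi_t$. A \emph{segment} is a maximal run of episodes with no reset between them.

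\subsection{Regret When Identities Are Cheap}

\begin{lemma}[Determinant Bound]\label{lem:det}
On every sample path, $\sum_{t=(n,h)}\big(f_t-\rho_n(z_t)\big)\le\ell/(2\eta)$.
\end{lemma}

\begin{proof}
Fix a segment. Let sums range over its steps, and let $R,\Lambda,\Gamma$ be the values at its end.

\emph{Step 1: the determinant.}
Since $R_t+u_t\xi_t^\top=R_t(I+\eta z_t\xi_t^\top)$, we have $\det R=\prod_t(1+\eta f_t)$. Let $U$ and $\Xi$ have columns $u_t$ and $\xi_t$. Then $R=[I\ \ U][I\ \ \Xi]^\top$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cb}
(\det R)^2\le\det(I+UU^\top)\det(I+\Xi\Xi^\top).
\end{equation}
The first factor is $\det\Lambda=\prod_t(1+\|u_t\|_{\Lambda_t^{-1}}^2)\le e^\Gamma$. By \eqref{eq:basis}, the second matrix has trace at most $D(1+4T)$, so its determinant is at most $e^\ell$. Also $|\eta f_t|\le\eta\|z_t\|\le1/2$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Therefore
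\begin{equation}\label{eq:step1}
\sum_t\big(f_t-\eta\|z_t\|^2\big)\le\frac{\Gamma+\ell}{2\eta}.
\end{equation}

\emph{Step 2: the prices pay for $\Gamma$.}
Fix an episode $n$. For its steps put $w_t=\|R_tz_t\|_{\Lambda_t^{-1}}$ and $\bar w_t=\|R_nz_t\|_{\Lambda_n^{-1}}$. We have $R_tz_t=R_nz_t+\sum_iu_i\,\xi_i^\top z_t$, where $i$ ranges over the earlier steps of the episode. The matrices $\Lambda_t$ increase, $\|u_i\|_{\Lambda_i^{-1}}=\eta w_i$, and $|\xi_i^\top z_t|\le1/(2\eta H)$. Hence
\[
w_t\le\bar w_t+\frac1{2H}\sum_iw_i .
\]
View $w$ and $\bar w$ as vectors in $\RR^H$. Then $\|w\|_2\le\|\bar w\|_2+\|w\|_1/(2\sqrt H)\le\|\bar w\|_2+\|w\|_2/2$, so $\|w\|_2^2\le4\|\bar w\|_2^2$. Summing over the segment gives
\begin{equation}\label{eq:step2}
\frac\Gamma\eta=\eta\sum_tw_t^2\le4\eta\sum_t\bar w_t^2 .
\end{equation}

\emph{Step 3: summing over segments.}
By \eqref{eq:price}, \eqref{eq:step1} and \eqref{eq:step2}, the segment contributes at most $(\ell-\Gamma)/(2\eta)$. Every segment except possibly the last ends with $\Gamma\ge\ell$. The last has $\Gamma\ge0$.
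\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
Let $Z$ be a subspace and $L\le1/(2\eta H)$. Suppose that, with probability at least $1-1/T$, we have $\rho_n(z)\le\bar\rho$ for all $n$ and all $z\in Z$ with $\|z\|\le L$. Then
\[
\reg_{Z,L}(T)\le\frac\ell{2\eta}+T\bar\rho+L+1 .
\]
\end{lemma}

\begin{proof}
On the stated event, \eqref{eq:plan} gives $V_{n,h}\ge\cT^{Z,L}V_{n,h+1}-\bar\rho$. By induction, $V_{n,1}\ge V_1^{Z,L}-H\bar\rho$. Off the event, the choice $z=0$ shows that $V_{n,1}\ge0$, while $V_1^{Z,L}\le H(1+L)$. Thus
\[
\EE\sum_n\big(V_1^{Z,L}-V_{n,1}\big)(s_{n,1})\le T\bar\rho+L+1 .
\]
Since $P_t(\cdot\mid s_t,a_t)\in\cP(s_t,a_t)$, the choice of $(a_t,z_t)$ gives
\[
V_{n,h}(s_t)\le\EE_t\big[r_t+f_t+V_{n,h+1}(\wt s_t)\big]-\rho_n(z_t).
\]
Take expectations and telescope within each episode. By Lemma~\ref{lem:det},
\[
\EE\Big[\sum_nV_{n,1}(s_{n,1})-\sum_tr_t\Big]\le\EE\sum_t\big(f_t-\rho_n(z_t)\big)\le\frac\ell{2\eta}.
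\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Concentration}

We use Theorem~1 of \citet{abbasi2011} in the following form. Let $u_t\in\RR^D$ be predictable, and let $\epsilon_t$ be conditionally centered and $1$-sub-Gaussian. With probability at least $1-\delta$, at all times,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum u_t\epsilon_t\Big\|^2_{\Lambda^{-1}}\le\log\det\Lambda+2\log(1/\delta),\qquad\text{where }\Lambda=I+\sum u_tu_t^\top .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Z$ be $\zeta$-valid. With probability at least $1-1/T$, for all $n$ and all $z\in Z$,
\[
\|R_nz\|^2_{\Lambda_n^{-1}}\le(87\ell+3\zeta^2T)\|z\|^2 .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $\|z\|\le1$. Put $b_t(z)=\EE_t[z^\top\xi_t]$ and $\epsilon_t(z)=z^\top\xi_t-b_t(z)$. With sums over the earlier steps of the current segment,
\[
R_nz=z+\sum u_tb_t(z)+\sum u_t\epsilon_t(z).
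\]
We bound the squared $\Lambda_n^{-1}$-norm of each term. For the first term, \eqref{eq:basis} gives $D\le\ell$. For the second, $U^\top(I+UU^\top)^{-1}U\preceq I$ gives $\sum b_t(z)^2\le\zeta^2T$.

For the third, $\epsilon_t(z)$ is $1$-sub-Gaussian because $z^\top\xi_t\in[-1,1]$. Take a $1/2$-net of the unit ball of $(Z,\|\cdot\|)$ with at most $5^D$ points. For each net point and each $n_0\le N$, apply \eqref{eq:selfnorm} with $\delta=5^{-D}T^{-2}$. In doing so, multiply $u_t$ by the predictable indicator that $t$ lies in a segment beginning at episode $n_0$. The total failure probability is at most $1/T$.

The reset rule ensures that $\log\det\Lambda_n\le\Gamma<\ell$ whenever a plan is computed. At net points, the third term is therefore at most $\ell+2D\log5+4\log T\le7\ell$. The map $z\mapsto\sum u_t\epsilon_t(z)$ is linear, so its norm on the unit ball is at most twice its maximum on the net. The third term is thus at most $28\ell$ for all $z$. Altogether, $\|R_nz\|^2_{\Lambda_n^{-1}}\le3(\ell+\zeta^2T+28\ell)$.
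\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:dual}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:conc}, every $z\in Z$ with $\|z\|\le L$ has
\[
\rho_n(z)\le\eta L^2(1+348\ell+12\zeta^2T)\le350\,\eta L^2(\ell+\zeta^2T).
\]
Lemma~\ref{lem:opt} gives the first claim. For $\eta=1/(2L\sqrt T)$, the condition $L\le1/(2\eta H)$ is equivalent to $H\le\sqrt T$. Taking $Z=Z^*$ and $\zeta=0$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The choice $z=0$ gives $V^L\ge0$, and clearly $V^{\rob}\le H$. Restricting the minimum in $\cT^L$ to $\cP^*(s,a)$ removes the term $f_z$, so $V^L\le V^{\rob}$ by induction.

For each $(s,a,h)$, linear programming duality provides $z\in Z^*$ with
\[
\min_{p\in\cP(s,a)}\EE_p\big[r+f_z+V^{\rob}_{h+1}\big]=\min_{p\in\cP^*(s,a)}\EE_p\big[r+V_{h+1}^{\rob}\big].
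\]
Let $L^*$ be the largest norm of these finitely many vectors. Induction gives $V^L=V^{\rob}$ for $L\ge L^*$. Finally, let nature play a minimizer of the right side at each $(s,a,h)$. This environment satisfies all identities in $Z^*$. It is a stage-dependent MDP with optimal value $V^{\rob}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

Under Assumption~\ref{as:mean}, we test at each step only the combination of $\psi$ on which the plan relies. If this combination is much noisier than the value function, the agent earns more than it planned, and the surplus pays for the noise.

\paragraph{The variant.}
Let $\cM$ be the set of matrices $M$ with $M^\top\phi(s,a)\in\operatorname{conv}\psi(\cS)$ for all $(s,a)$. It contains $M^*$. Let $\cV$ be the set of $v\in\RR^{d'}$ for which $\max_{s'}v^\top\psi(s')-\min_{s'}v^\top\psi(s')\le2L$. For $M\in\cM$ and $v\in\cV$, define
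\[
f_M(s,a,v,s')=\phi(s,a)^\top Mv-\psi(s')^\top v .
\]
Then $|f_M|\le2L$. If $\phi^\top w-\psi^\top v$ is an identity, then $\phi^\top w=\phi^\top M^*v$ everywhere. So every identity of norm at most $L$ equals $f_{M^*}(\cdot,\cdot,v,\cdot)$ for some $v\in\cV$.

The functions $f_M$ span a space of bounded functions of dimension $D'\le dd'+1$. (If $D'=0$, there is nothing to learn, and worst-case planning has no regret.) Choose a basis as in \eqref{eq:basis}. In this subsection, $\xi(s,a,v,s')$ denotes these new features, and $f_M=z_M^\top\xi$. Thus $\|\xi\|_2\le2\sqrt{D'}$ and $\|z_M\|_2\le B:=2L\sqrt{D'}$. Set
\[
\iota=\log(4D'T^2),\qquad \frac1\eta=24H\sqrt{T\iota}+7000LD'\iota^2+4LH,\qquad \Theta=2H^2T+\frac{24LD'\iota}{\eta}.
\]
Each segment starts with $R=I$. In episode $n$, let $\cM_n=\{M\in\cM:\|R_nz_M\|_2\le2B\}$, $V_{n,H+1}=0$ and
\[
V_{n,h}(s)=\max_{a,\ v\in\cV,\ M\in\cM_n}\ \min_{s'}\big[r(s,a,s')+f_M(s,a,v,s')+V_{n,h+1}(s')\big].
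\]
At time $t$, take a maximizer $(a_t,v_t,M_t)$ and play $a_t$. With $z_t=z_{M_t}$, $\xi_t=\xi(s_t,a_t,v_t,\wt s_t)$ and $u_t=\eta R_tz_t$, add $u_t\xi_t^\top$ to $R$. Let $F$ be the sum of $f_t^2$ over the segment so far. Reset before an episode if $F\ge\Theta$ or if $\cM_n$ would be empty.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
\emph{Step 1: boundedness.}
We have $0\le V_{n,h}\le H-h+1$. The lower bound comes from $v=0$. The upper bound holds because, for $M\in\cM$, some law of $s'$ gives $f_M$ mean zero. As in Lemma~\ref{lem:det},
\[
\|R_tz_t\|_2\le2B+2L\eta\sum_i\|R_iz_i\|_2,
\]
where $i$ ranges over the earlier steps of the episode. Since $2L\eta H\le1/2$, induction gives $\|R_tz_t\|_2\le4B$. Hence $\|u_t\|_2\le4\eta B$. Since $\eta\le1/(12L)$, the operator norm of $R$ is always at most $1+16\eta LD'T\le e^\iota$.

\emph{Step 2: the shortfall in a segment.}
Let $F$ be the value at the end of the segment. From $\prod_t(1+\eta f_t)=\det R\le e^{D'\iota}$ we obtain
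\[
\sum_tf_t\le D'\iota/\eta+\eta F .
\]
Let $g_t=V_{n,h}(s_t)-r_t-V_{n,h+1}(\wt s_t)\in[-H,H]$ and $\sigma_t=f_t-g_t$. The minimum over $s'$ in the plan gives $\sigma_t\ge0$, and $\sigma_t\le2L+H\le3L$. Thus $f_t^2\le2H^2+6L\sigma_t$. With $G=\max\{F-2H^2T,0\}$, it follows that $\sum_t\sigma_t\ge G/(6L)$. Also $\eta F\le2\eta H^2T+\eta G\le1/\eta+G/(12L)$. Therefore
\begin{equation}\label{eq:short}
\sum_tg_t\le\frac{2D'\iota}{\eta}-\frac{G}{12L}.
\end{equation}
The right side is nonpositive if $F\ge\Theta$.

\emph{Step 3: $M^*$ is not rejected.}
Write $z^*=z_{M^*}$ and $\epsilon_t=z^{*\top}\xi_t$. Then $Rz^*-z^*=\sum u_t\epsilon_t$ is a martingale within each segment. The difference $f_t-\epsilon_t=\phi(s_t,a_t)^\top(M_t-M^*)v_t$ is predictable, so $\EE_t\epsilon_t^2\le\EE_tf_t^2$.

For $Y_t=f_t^2/(4L^2)\in[0,1]$, we have $\EE_te^{-Y_t}\le e^{-\EE_tY_t/2}$. By Ville's maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\iota}$,
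\[
\sum\EE_tf_t^2\le2F+8L^2\iota
\]
throughout the segment, where $F$ is now the running value. Since $\Theta\ge288L^2\iota$, this is at most $3\Theta$ while $F<\Theta$.

We use the following consequence of \citet[Theorem~3.4]{pinelis1994}, applied to a stopped martingale. Let a martingale in a Hilbert space start at zero and have increments of norm at most $\alpha$. With probability at least $1-2e^{-\iota}$, its norm is at most $\beta\sqrt{2\iota}+\alpha\iota$ whenever the conditional second moments of its increments so far sum to at most $\beta^2$. Take $\alpha=8\eta BL$ and $\beta=4\eta B\sqrt{3\Theta}$. While $F<\Theta$,
\[
\|Rz^*-z^*\|_2\le4\eta B\big(\sqrt{6\Theta\iota}+2L\iota\big)\le12\eta B\sqrt{\Theta\iota}\le B .
\]
The last inequality holds because $144\eta^2\Theta\iota=288\eta^2H^2T\iota+3456\eta LD'\iota^2\le1$. Take a union bound over the first episode of the segment. With probability at least $1-3Ne^{-\iota}\ge1-1/T$, we have $M^*\in\cM_n$ for all $n$, and every reset is caused by $F\ge\Theta$.

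\emph{Step 4: conclusion.}
On this event, $V_{n,h}\ge V_h^L$ by induction. Telescoping and \eqref{eq:short} give
\[
\sum_nV_1^L(s_{n,1})-\sum_tr_t\le\sum_{t=1}^Tg_t\le\frac{2D'\iota}\eta .
\]
The complement of the event contributes at most $1$ to the expected regret. Substituting $\eta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts, the actions $a$ and a hidden parameter $\theta$ lie in $\{\pm1\}^m$, and $o=a^\top\theta/m$ is their overlap. The transition law does not depend on the current state.

\begin{proof}[Proof of (a)]
Let $m=D-2$. The hypothesis forces $m\ge33$. Let $\cA=\{\pm1\}^m$, and let $\theta$ be uniform on this set. The next state is $(x,y)\in\{\pm1\}\times\{0,1\}$, the reward is $y$, and the features are $\xi=(xa,x,\frac12-y)$. Put $\varepsilon=Lm/(400\sqrt T)\le1/400$. Draw $x$ and $y$ independently, with
\[
\EE x=\frac{4\varepsilon}{L\max\{1-o,1/2\}}\in\big[0,\tfrac12\big],\qquad \EE y=\frac12-\varepsilon\min\{1,2(1-o)\}.
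\]
The function $f=\frac12-y-\frac L4(1-o)x$ is linear in $\xi$, has mean zero under every action, and satisfies $|f|\le L$. At $a=\theta$ we have $r+f=1/2$ for every next state. Hence $V_1^L\ge H/2$.

Let $E$ be the event that some played action has $o>1/2$. The mean reward never exceeds $1/2$, and it equals $1/2-\varepsilon$ when $o\le1/2$. So the regret, averaged over $\theta$, is at least $\varepsilon T\,\PP(E^c)$.

To bound $\PP(E)$, change the environment so that $\EE y=1/2-\varepsilon$ for all actions. The two environments agree until $E$ occurs, so $\PP(E)$ is unchanged. Let $\tau$ be the full history in the new environment. Flipping one coordinate of $\theta$ changes $o$ by $2/m$, and so changes $\EE x$ by at most $32\varepsilon/(Lm)$. The relative entropy between two random signs with means $\mu,\mu'\in[0,1/2]$ is at most $\frac43(\mu-\mu')^2$. Since the coordinates of $\theta$ are independent, the chain rule bounds the mutual information by
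\[
I(\theta;\tau)\le\sum_{j=1}^mI(\theta_j;\tau\mid\theta_{-j})\le mT\cdot\frac43\Big(\frac{32\varepsilon}{Lm}\Big)^2\le\frac m{100}.
\]
If $\theta$ were independent of $\tau$, Hoeffding's inequality would give $E$ probability at most $Te^{-m/8}\le e^{-m/16}$. The data-processing inequality therefore yields
\[
\PP(E)\le\frac{I(\theta;\tau)+\log2}{m/16}\le\frac12 .
\]
For some $\theta$, the regret is at least $\varepsilon T/2=Lm\sqrt T/800\ge LD\sqrt T/1000$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\cA$ consist of $\lceil L\rceil$ sign vectors with pairwise overlaps at most $1/2$. By Hoeffding's inequality, such a set exists with $m=O(\log L)$. Let $\theta$ be uniform on $\cA$. Take $\cS=\{0,1/L,1\}$, $\psi(s')=s'$, $\phi=(1,a)$ and $r=\mathbf 1\{s'=0\}$.

The next state has mean $2(1-o)/L$, which is linear in $\phi$. For $a=\theta$ the next state is $0$. For $a\ne\theta$ the mean lies in $[1/L,4/L]$, and we realize it on $\{1/L,1\}$. State $1$ then has probability at most $4/L$. The identity $f=Ls'-2(1-o)$ has $|f|\le L$, and $r+f\ge1$ at $a=\theta$ for all $s'$. Hence $V_1^L=H$.

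Couple the run with one in which the next state is always $1/L$. In that run the actions are independent of $\theta$. The runs separate only if $\theta$ is played or state $1$ appears. In the first $\lfloor L/16\rfloor$ steps, this has probability at most $(L/16)(1/L+4/L)<1/2$. Otherwise no reward is earned in these steps. The average regret is therefore at least $\lfloor L/16\rfloor/2\ge L/64$.
\end{proof}

\section{Analysis of the Kernelized Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The set of transitions is finite, so $\cH$ has finite dimension and determinants are well defined. This dimension does not enter any bound. Recall that $\ell=\wt d$, $\Lambda=I$ and $\Gamma=\sum\|u_t\|^2$.

Within a segment, $R/\sqrt\ell=I+U(\Xi/\sqrt\ell)^\top$ has determinant $\prod_t(1+\eta f_t)$. As in \eqref{eq:cb}, the square of this determinant is at most
\[
\det(I+UU^\top)\det(I+\Xi^\top\Xi/\ell)\le e^{\Gamma+\ell}.
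\]
So \eqref{eq:step1} holds. Steps 2 and 3 of Lemma~\ref{lem:det}, and Lemma~\ref{lem:opt}, apply without change. It remains to bound the price of an identity.

Let $\Pi$ be the orthogonal projection onto $Z^*$. Then $\EE_t\Pi\xi_t=0$. Within a segment, $S=\sum u_t(\Pi\xi_t)^\top$ is therefore a martingale. Its increment $\Delta_t$ has Hilbert--Schmidt norm at most the predictable number $c_t=\|u_t\|$. In this norm,
\[
\|S+\Delta_t\|^2\le\|S\|^2+c_t^2+2\langle S,\Delta_t\rangle,
\]
where $\langle S,\Delta_t\rangle$ is centered and lies in $[-c_t\|S\|,c_t\|S\|]$. For $\lambda>0$, the function $y\mapsto\cosh(\lambda\sqrt y)$ is convex and increasing. Comparing with the two endpoints gives
\[
\EE_t\cosh(\lambda\|S+\Delta_t\|)\le\cosh(\lambda\|S\|)\cosh(\lambda c_t)\le\cosh(\lambda\|S\|)\,e^{\lambda^2c_t^2/2},
\]
a standard estimate \citep[cf.][]{pinelis1994}. Hence $\cosh(\lambda\|S\|)e^{-\lambda^2\Gamma/2}$ is a supermartingale.

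Take $\lambda^2=2\log(2T^2)/\ell$. Apply Ville's inequality and a union bound over the first episode of the segment. With probability at least $1-1/T$, we have $\|S\|^2\le2\ell\log(2T^2)$ whenever $\Gamma\le\ell$, and in particular whenever a plan is computed. For $z\in Z^*$ we have $R_nz=\sqrt\ell\,z+Sz$. So, if $\|z\|\le L$,
\[
\rho_n(z)\le\eta L^2\big(1+8\ell+16\ell\log(2T^2)\big).
\]
Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\end{document}
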